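\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\an}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\avg}{avg}

\title{Spin-Glass Formula for the Worst-Case Distortion\\ of Perceptron Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a non-monotonic perceptron with random connections
compresses the message that suits it least. For messages of $M$ bits, the
largest distortion is $MD+c\sqrt M+o(\sqrt M)$, where $D$ is the Shannon limit,
whereas the random code ensemble gives $MD+O(\ln M)$. Up to an explicit factor,
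$c$ is the ground-state energy of a mixed $p$-spin glass whose spins are the
bits of the message. Its covariance is $-\frac12\ln(1-\lambda q)$, where
$\lambda$ is the de Almeida--Thouless parameter of the code. On the same scale
we obtain, for every source, the exact exponent of the ensemble-averaged failure
probability. This exponent remains finite where typical codes no longer fail at
all. The proofs hold for every balanced mirror-symmetric step function under an
explicit second-moment condition, which is verified for the standard
non-monotonic perceptron at all rates $1/2\le R<1$.
\end{abstract}

\noindent{\bf Keywords:} lossy data compression, covering radius, error
exponent, perceptron, Parisi formula

\section{Introduction}

Statistical mechanics has supplied information theory with several code
ensembles that have short descriptions and yet appear to perform as well as the
random code ensemble (RCE). The non-monotonic perceptron is an example in lossy
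data compression. Replica calculations indicate that, for most parameters, it
attains the rate-distortion function \cite{HKN}, and Hosaka and Kabashima
\cite{HK} found that it also attains the optimal error exponents
\cite{Marton}. They further observed that the best code and the ensemble average
have the same exponents in the RCE, and left open whether this is so in other
ensembles.

An error exponent describes messages that the source rarely emits. A perceptron,
however, has only $O(M^2)$ parameters with which to serve $2^M$ messages, so
some messages may be difficult because of the particular connections that were
drawn. It is therefore natural to ask for the distortion of the worst message,
that is, for the covering radius of the code. This is the level at which the
failure probability becomes exactly zero for every source.

Random linear codes are known to meet the sphere-covering bound asymptotically
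(see \cite{CHLL,Doron}), but the proofs use linearity. For symmetric
perceptrons, the rigorous literature treats one fixed set of constraints. The
capacity was established in \cite{APZ,PX,ALS}, and the number of solutions was
shown to be log-normal, with fluctuations caused by cycles in the matrix of
connections \cite{ALS}. Polynomially small tail bounds \cite{Altschuler} and the
limit law \cite{SS} of the threshold followed. The fluctuation theory now covers
general even transfer functions up to criticality \cite{DGHL}. These results do
not reach the worst of $2^M$ messages, which is governed by exponentially rare
and strongly correlated events.

In this paper we evaluate the worst-case distortion to second order, without
using the replica trick. The perceptron is inferior to the RCE by a term of order
$\sqrt M$. Although the compression of a single message is replica symmetric, the
coefficient of this term is given by the Parisi formula. The same analysis
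exhibits a regime in which typical codes and the ensemble average have different
exponents.

The notation and the results are given in \S2. In \S3 we attach to each message
an energy and evaluate its ground state. In \S4 and \S5 this energy is shown to
control the distortion from below and from above, respectively. The hypothesis of
the theorems is checked for the perceptron of \cite{HKN,HK} in \S6, and \S7
summarizes what has and has not been proved.

\section{Lossy Data Compression and the Worst-Case Distortion}

Fix a rate $0<R<1$ and let $N=\lfloor RM\rfloor$. A code is specified by an
$M\times N$ matrix $X$ of independent standard Gaussian entries, with rows
$x^\mu$. A compressed expression $s\in\{\pm1\}^N$ is decoded as
\[
\tilde y^\mu(s)=f(u^\mu),\qquad u^\mu=x^\mu\cdot s/\sqrt N\qquad(\mu=1,\dots,M).
\]
The transfer function $f$ takes the values $\pm1$, is even, has finitely many
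jumps, and is balanced: $\E f(u)=0$ for a standard Gaussian $u$. With $d$ the
Hamming distance, the distortion of a message $y\in\{\pm1\}^M$ and the worst-case
distortion are
\[
d_X(y)=\min_s d(y,\tilde y(s)),\qquad d_{\max}=\max_y d_X(y).
\]

Let $H_2$ be the binary entropy, define $D\in(0,1/2)$ by $R=1-H_2(D)$, and put
\[
\theta=1-2D,\qquad \beta_c=\ln\frac{1-D}{D},\qquad r(t)=MD+t\sqrt M/\beta_c .
\]
We also write $I(x)=[1-H_2(\frac{1-x}2)]\ln2$, so that $I(\theta)=R\ln 2$. The
mean number of $s$ with $d(y,\tilde y(s))=r$ is $\Theta_r=2^{N-M}\binom Mr$. It
satisfies
\begin{equation}\label{Theta}
\ln\Theta_r\le\beta_c(r-MD),
\end{equation}
with equality up to $O(\ln M)$ when $r=MD+O(\sqrt M)$. In the RCE, some message
has distortion above $r$ with probability at most $2^Me^{-\Theta_r}$. Together
with the sphere-covering bound, this gives $d_{\max}=MD+O(\ln M)$ for that
ensemble.

For standard Gaussians $u,u'$ of correlation $q$, let $F(q)=\E f(u)f(u')$. This
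is an even power series with nonnegative coefficients, and $F(1)=1$. We define
\[
\gamma=\E f(u)(u^2-1),\qquad \lambda=\theta^2\gamma^2/R,
\]
so that $F(q)=\gamma^2q^2/2+O(q^4)$, and we assume $\gamma\ne0$. Our hypothesis
is the second-moment condition
\begin{equation}\label{RS}
\lambda<1\qquad\text{and}\qquad \Psi(\theta,F(q))<R\,I(q)\quad(0<q<1),
\end{equation}
where
\[
\Psi(\theta,F)=2I(\theta)+\inf_b\left\{\ln(\cosh^2b+F\sinh^2b)-2b\theta\right\}.
\]

Finally, let $(g^y)$ be the centered Gaussian field on $\{\pm1\}^M$ with
covariance $\xi(y\cdot y'/M)$, and define
\[
\xi(q)=-\frac12\ln(1-\lambda q)=\sum_{k\ge1}\frac{\lambda^kq^k}{2k},\qquad
E_0(\lambda)=\lim_{M\to\infty}\frac1{\sqrt M}\,\E\max_yg^y .
\]
Then $\sqrt M g^y$ is a mixed $p$-spin Hamiltonian. For every finite mixture of
terms with $k\ge1$, the free energy converges at every temperature to the value
given by the Parisi formula \cite{Panchenko}. Dropping the terms $k>k_0$ changes
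$M^{-1/2}\E\max g^y$ by at most $(\ln2\sum_{k>k_0}\lambda^k/k)^{1/2}$. Hence the
limit $E_0$ exists and is the zero-temperature Parisi value. Optimizing only the
term $k=1$, and using the union bound, we have
\begin{equation}\label{E0}
\sqrt{\lambda/\pi}\le E_0(\lambda)\le\sqrt{-\ln 2\,\ln(1-\lambda)} .
\end{equation}

\begin{theorem}\label{main}
Under condition \eqref{RS}, in probability as $M\to\infty$,
\[
\frac{d_{\max}-MD}{\sqrt M}\longrightarrow\frac{E_0(\lambda)}{\beta_c}.
\]
\end{theorem}

\begin{theorem}\label{exponent}
Under condition \eqref{RS}, for every $t>0$ and uniformly in $y$,
\[
-\frac1M\ln\Prob\{d_X(y)>r(t)\}\longrightarrow\frac{t^2}{-\ln(1-\lambda)} .
\]
\end{theorem}

\begin{theorem}\label{window}
Let $f(u)=1$ for $|u|<u_0$ and $f(u)=-1$ otherwise, where $u_0\simeq0.67449$ is
the median of $|u|$. Then $\gamma^2=(8/\pi)u_0^2e^{-u_0^2}\simeq0.7350$, and
condition \eqref{RS} holds for all $1/2\le R<1$.
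\end{theorem}

Below, $|\cdot|$ is the Euclidean or Frobenius norm, a dot is the corresponding
inner product, $\|\cdot\|$ is the operator norm, and $\avg$ is a uniform average.
Positive constants $c,C$ may depend on fixed parameters, but not on $M$ or on the
messages, and $M$ is taken large. A quantity is \emph{negligible} if it is
$O(e^{-AM})$ for every $A$.

We use two standard properties of the Gaussian measure. The first is
concentration: an $\ell$-Lipschitz function deviates from its mean by $x$ with
probability at most $2e^{-x^2/2\ell^2}$. Thus, for every $A$, the set
$\Omega=\{\|X\|\le C_0\sqrt N\}$ has probability at least $1-e^{-AM}$ if $C_0$ is
large, and any two sets of probability at least $e^{-AM}$ are within distance
$C(A)\sqrt M$ of each other. The second is hypercontractivity \cite{OD}. A
polynomial of degree $n$ has $L^p$ norm at most $(p-1)^{n/2}$ times its $L^2$
norm, and $q$-correlated standard Gaussian vectors satisfy
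\begin{equation}\label{hyper}
\Prob\{g\in S,\ g'\in S'\}\le\left(\Prob\{g\in S\}\,\Prob\{g'\in S'\}\right)^{1/(1+|q|)}.
\end{equation}

\section{Statistical Mechanical Approach to the Worst Message}

\subsection{Cycle sums as an energy of messages}

As in \cite{ALR,ALS}, the number of codewords near $y$ should be proportional to
the exponential of a sum over cycles. We keep only cycles that pass through
distinct blocks, in the manner of color coding \cite{AYZ}, so that the sums are
exact matrix traces.

Fix an integer $K$. Divide the rows into $K$ blocks of nearly equal size, and
likewise the columns. Let $X_b$ consist of the columns in block $b$, and let
$B_b=X_bX_b^{\rm T}/N$. Let $J_a^y$ be the diagonal matrix with entries $y^\mu$ on
row block $a$ and zero elsewhere. The energy of $y$ is $L^y=\sum_{k\le K}L^y_k$,
where
\[
L_1^y=\frac{\theta\gamma}2\sum_\mu y^\mu\Big(\frac{|x^\mu|^2}N-1\Big),\qquad
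L_k^y=\frac{(\theta\gamma)^k}{2k}\sum\nolimits^*
\Tr\big(J^y_{a_1}B_{b_1}\cdots J^y_{a_k}B_{b_k}\big)\quad(k\ge2).
\]
The star means that the $a_j$ are distinct and the $b_j$ are distinct.

The polynomial $L_k^y$ has pure Hermite degree $2k$, and each cycle occurs $2k$
times in the sum. Put $\pi_k=\prod_{j<k}(1-j/K)$ and
$o_a=M^{-1}\sum_{\mu\in a}y^\mu y'^\mu$. Then
\[
\E L_k^yL_l^{y'}=\delta_{kl}\Gamma_k(y,y')+o(1),\qquad
\Gamma_k(y,y')=\frac{\lambda^k\pi_k}{2k}\sum\nolimits^*o_{a_1}\cdots o_{a_k}.
\]
Write $\Gamma=\sum_k\Gamma_k$. Since $|o_a|\le1/K+o(1)$,
\begin{equation}\label{Gammaxi}
|\Gamma(y,y')-\xi(y\cdot y'/M)|\le\delta_K+o(1),\qquad
\delta_K=\sum_{k\ge1}\frac{\lambda^k}k(1-\pi_k),
\end{equation}
and $\delta_K\to0$ as $K\to\infty$. Also $\Gamma_k(y,y)\to v_k=\lambda^k\pi_k^2/2k$.
We set $v=\sum v_k$ and $v'=\sum2kv_k$. These increase with $K$ to $\xi(1)$ and
$\lambda/(1-\lambda)$, respectively.

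Expanding the traces shows that, if $X$ and $X+\Delta$ lie in $\Omega$, then
\begin{equation}\label{Taylor}
|\nabla L^y(X)|\le C,\qquad
|L^y(X+\Delta)-L^y(X)-\nabla L^y(X)\cdot\Delta|\le C|\Delta|^2/N .
\end{equation}

\begin{lemma}\label{carre}
For every $\epsilon>0$, outside an event of negligible probability,
\[
|\nabla L_k^y\cdot\nabla L_l^{y'}-2k\delta_{kl}\Gamma_k(y,y')|\le\epsilon
\qquad\text{for all }y,y',k,l.
\]
\end{lemma}

\begin{proof}
The inner product has mean $2k\,\E L_k^yL_l^{y'}$. It is $N^{-1}$ times a bounded
combination of traces of products of $X/\sqrt N$, its transpose, and diagonal
matrices of norm at most one. It is therefore bounded by $C(1+\|X\|/\sqrt N)^C$,
and is $C/N$-Lipschitz on $\Omega$. A bounded Lipschitz extension from $\Omega$
has the same mean up to $o(1)$. By concentration, the exceptional probability is at
most $\Prob(\Omega^c)+C4^Me^{-cN^2}$, and $C_0$ is arbitrary.
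\end{proof}

Let $L$ denote the vector $(L^y)_y$. Gaussian integration by parts gives
\begin{equation}\label{IBP}
\E[L^yP(L)]=\sum_{y'}\E[\hat\Gamma(y,y')\,\partial_{y'}P(L)],\qquad
\hat\Gamma(y,y')=\sum_k\frac1{2k}\nabla L_k^y\cdot\nabla L^{y'}.
\end{equation}
The same identity for each $L^y_k$, applied to the characteristic function, shows
that $L_1^y,\dots,L_K^y$ converge in law to independent centered Gaussians with
variances $v_k$.

\subsection{Assessment of the ground state and of the tail}

\begin{lemma}\label{ground}
For every $\epsilon>0$ and all large $K$,
\[
\limsup_{M\to\infty}\Prob\Big\{\Big|M^{-1/2}\min_yL^y+E_0\Big|>\epsilon\Big\}\le\epsilon .
\]
\end{lemma}

\begin{proof}
We interpolate as in \cite{NPV}. The function
$S(\ell)=(\beta M)^{-1}\ln\sum_ye^{-\beta\sqrt M\ell^y}$ is within
$\beta^{-1}\ln2$ of $-M^{-1/2}\min\ell^y$. It satisfies
$\sum|\partial_yS|=M^{-1/2}$ and $\sum|\partial_y\partial_{y'}S|\le2\beta$. Let
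$\varphi$ be a smooth bounded function with bounded derivatives. By \eqref{IBP},
\[
\frac{d}{d\tau}\E\,\varphi\big(S(\sqrt\tau L+\sqrt{1-\tau}\,g)\big)
=\frac12\sum_{y,y'}\E\big[(\hat\Gamma(y,y')-\xi(y\cdot y'/M))\,
\partial_y\partial_{y'}(\varphi\circ S)\big].
\]
By Lemma \ref{carre} and \eqref{Gammaxi}, the right side is at most
$\beta\delta_K\sup|\varphi'|+o(1)$ in absolute value. On the other hand,
$-M^{-1/2}\min g^y\to E_0$ in probability, by concentration. Take
$\beta=4/\epsilon$, and take $0\le\varphi\le1$ equal to zero within $\epsilon/4$ of
$E_0$ and to one beyond distance $\epsilon/2$. Then let $K$ be large.
\end{proof}

We also need an approximate Cameron--Martin formula. Let
$\Gamma^y=(\Gamma(y,y'))_{y'}$. Suppose that $0<P\le1$ and
$\sum_{y'}|\partial_{y'}P|\le2\beta\sqrt MP$ for a fixed $\beta$, and put
$m(\tau)=\E P(L+\tau\Gamma^y)$. Then \eqref{IBP} and Lemma \ref{carre} give, for
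every $\eta>0$ and uniformly in $\tau$,
\begin{equation}\label{shift}
\big|m'(\tau)-\E[L^yP(L+\tau\Gamma^y)]\big|\le\eta\sqrt M\,m(\tau)+\text{negligible}.
\end{equation}
Here the exceptional event of Lemma \ref{carre} is handled by the Cauchy--Schwarz
inequality.

\begin{lemma}\label{tail}
For every $t>0$, $\ \ln\Prob\{L^y\le-t\sqrt M\}=-Mt^2/2v+o(M)$.
\end{lemma}

\begin{proof}
Fix a small $\eta$ and a large $A$, and take $\beta\eta>A+1$. Put
$v_M=\Gamma(y,y)$ and $\tau_1=t\sqrt M/v_M$.

For $P=(1+e^{\beta\sqrt M\ell^y})^{-1}$ we have $\ell^yP\le\eta\sqrt MP+e^{-AM}$.
Thus \eqref{shift} gives $m'\le(-\tau v_M+2\eta\sqrt M)m+2e^{-AM}$. Integrating,
\[
\Prob\{L^y\le-t\sqrt M\}\le2m(\tau_1)\le\exp[-Mt^2/2v+C\eta M].
\]

For $P=1/\cosh(\beta\sqrt M\ell^y)$ we have $|\ell^y|P\le\eta\sqrt MP+e^{-AM}$.
Thus $m'\ge(-\tau v_M-2\eta\sqrt M)m-2e^{-AM}$, while
$m(0)\ge ce^{-\beta\sqrt M}$. Integrating,
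\[
\Prob\{L^y\le-(t-\eta)\sqrt M\}\ge m(\tau_1)-e^{-AM}\ge\exp[-Mt^2/2v-C\eta M].
\]
Here $C$ depends only on $t$ and $v$. Let $\eta\to0$.
\end{proof}

\subsection{Response of the energy to a planted codeword}

Fix $y$, $s$ and an integer $r$. The \emph{planted law} is defined as follows.
Choose $e\in\{\pm1\}^M$ uniformly with exactly $r$ negative entries, and then
draw $X$ with density $\prod_\mu(1+y^\mu e^\mu\tilde f(u^\mu))$ relative to the
Gaussian law. Here $\tilde f$ is even, $|\tilde f|\le1$, $\E\tilde f(u)=0$ and
$\E\tilde f(u)(u^2-1)=\gamma+o(1)$. For $\tilde f=f$, this is the Gaussian law
conditioned on $d(y,\tilde y(s))=r$.

Let $\hat s_b$ be the restriction of $s$ to column block $b$, normalized to unit
length. Write $X=X^\perp+\sum_bu_b\hat s_b^{\rm T}$ with $u_b=X\hat s_b$. The
matrix $X^\perp$ has the same distribution under the two laws, and under both it
is independent of $(u_b)$.

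\begin{lemma}\label{plant}
There are functions $L_k^{\circ y'}$ of $X^\perp$ with the following properties
when $X^\perp\in\Omega$. If $|u_b|\le C\sqrt M$ for all $b$, then
$|L^{y'}_k-L_k^{\circ y'}|\le C'$. Moreover, if $r=MD+o(M)$, then for each $y'$
and $\epsilon>0$, with conditional probability at least $1-e^{-cM}$, the
difference $L^{y'}_k-L_k^{\circ y'}$ is within $\epsilon$ of $0$ under the Gaussian
law, and within $\epsilon$ of $\Gamma_k(y,y')$ under the planted law.
\end{lemma}

\begin{proof}
For $k\ge2$, insert $B_b=B_b^\perp+u_bu_b^{\rm T}/N$ into the traces, and let
$L^\circ_k$ be the part containing no $u_b$. Every other term is a product of forms
$N^{-1}u_b^{\rm T}J_aB^\perp\cdots B^\perp J_{a'}u_{b'}$. This gives the first claim.

Given $e$, the rows $(u_b^\mu)_b$ are independent, symmetric and uniformly
sub-Gaussian. If a form contains a factor $B^\perp$, then $a\ne a'$. It is then
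$N^{-1}$ times a bilinear form of bounded norm in two independent centered
sub-Gaussian vectors, and exceeds a fixed $\epsilon'$ in absolute value with
probability $e^{-cM}$.

The remaining forms are $N^{-1}\sum_{\mu\in a}y'^\mu u_b^\mu u_{b'}^\mu$ with
$b\ne b'$. Under the planted law,
\[
\E[u_b^\mu u_{b'}^\mu-\delta_{bb'}\mid e]=y^\mu e^\mu\gamma/K+o(1).
\]
Apply Bernstein's inequality given $e$, and Hoeffding's inequality for sampling
without replacement to $e$. Except with probability $e^{-cM}$, the form is within
$\epsilon'$ of $\theta\gamma o_a/RK$. Under the Gaussian law it is within
$\epsilon'$ of zero. Only the terms with no $B^\perp$ survive, and summing them over
the $K^k\pi_k$ choices of $(b_j)$ gives $\Gamma_k$.

For $k=1$, define $L_1^\circ$ by
$L_1^{y'}-L_1^{\circ y'}=\frac{\theta\gamma}{2N}\sum_{\mu,b}y'^\mu((u_b^\mu)^2-1)$,
and use the same two inequalities.
\end{proof}

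In particular, under the planted law the $L_k^y$ converge to independent Gaussians
with mean $v_k$ and variance $v_k$.

\section{Assessment of the Distortion from Below}

A first-moment bound does not show directly that a message of low energy is badly
compressed, because that message depends on $X$. We therefore select the message
by a Gibbs weight and follow the response of the weight to a planted codeword.

\begin{proposition}\label{lower}
Fix $K$, $A$ and $t>\epsilon>0$. For every nonempty set $\mathcal Y$ of messages,
\[
\Prob\Big\{\max_{y\in\mathcal Y}d_X(y)>r(t-\epsilon)\Big\}\ge
(1-o(1))\,\Prob\Big\{\min_{y\in\mathcal Y}L^y\le-(t+\epsilon)\sqrt M\Big\}-e^{-AM}.
\]
\end{proposition}

\begin{proof}
Let $\eta=\epsilon/4$, take $\beta\eta>2A+2$, and choose $\Omega$ with
$\Prob(\Omega^c)\le e^{-2AM}$. With all sums over $\mathcal Y$, put
\[
P_y(\ell)=\frac{e^{-\beta\sqrt M\ell^y}}{e^{\beta tM}+\sum_{y'}e^{-\beta\sqrt M\ell^{y'}}},
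\qquad m(\tau)=\sum_y\E P_y(L+\tau\Gamma^y).
\]
Since $P_y\le\exp[-\beta\sqrt M(\ell^y+t\sqrt M)]$, we have
$(\ell^y+t\sqrt M)P_y\le\eta\sqrt M(P_y+e^{-\beta\eta M})$. Summing \eqref{shift}
over $y$ gives $m'\le-(t-2\eta)\sqrt Mm+e^{-2AM}$ for $\tau\ge0$. Hence
\begin{equation}\label{m1}
m(1)\le e^{-(t-2\eta)\sqrt M}m(0)+e^{-2AM}.
\end{equation}

Let $\E^{y,s}_r$ denote the planted expectation with $\tilde f=f$. Counting
codewords gives
\begin{equation}\label{count}
\sum_y\E\big[P_y(L);\,\Omega,\ d_X(y)\le r(t-\epsilon)\big]\le
\sum_{r\le r(t-\epsilon)}\Theta_r\sum_y\avg_s\E_r^{y,s}[P_y(L);\Omega].
\end{equation}
By the first claim of Lemma \ref{plant}, resampling the $u_b$ shows that
$\E_r^{y,s}[P_y(L);\Omega]\le e^{C\sqrt M}\E P_y(L)$ for every $r$. By
\eqref{Theta}, the terms with $r<MD-M^{2/3}$ thus contribute $o(m(0))$.

For the other $r$, we claim that
\begin{equation}\label{compare}
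\E_r^{y,s}[P_y(L);\Omega]\le e^{\eta\sqrt M}\,\E P_y(L+\Gamma^y).
\end{equation}
Condition on $X^\perp\in\Omega$ and put $\ell^\circ=L^\circ+\Gamma^y$. Let $\ell$
stand for $L$ under the planted law, or for $L+\Gamma^y$ under the Gaussian law.
Call $y'$ deviant if $|\ell^{y'}-\ell^{\circ y'}|>\eta/8\beta$. By Lemma
\ref{plant} and Markov's inequality, the following hold with probability
$1-e^{-cM}$: the message $y$ is not deviant, the deviant messages have total weight
$\sum P_{y'}(\ell^\circ)\le e^{-cM}$, and $\ell-\ell^\circ$ is bounded in every
coordinate. On this event $P_y(\ell)$ and $P_y(\ell^\circ)$ agree within a factor
$2e^{\eta\sqrt M/4}$. Elsewhere in $\Omega$ their ratio is at most $e^{C\sqrt M}$.
Using the upper bound for the planted law and the lower bound for the Gaussian law
proves \eqref{compare}.

By \eqref{Theta}, \eqref{m1} and \eqref{compare}, the right side of \eqref{count}
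is at most $o(m(0))+e^{-2AM+C\sqrt M}$. Since $\sum_yP_y\le1$, the probability that
some $y\in\mathcal Y$ has $d_X(y)>r(t-\epsilon)$ is at least
$(1-o(1))m(0)-e^{-AM}$. Finally, $\sum_yP_y(L)\ge1-e^{-\beta\epsilon M}$ whenever
$\min L^y\le-(t+\epsilon)\sqrt M$.
\end{proof}

\section{Assessment of the Distortion from Above}

We now show that, at probability $e^{-AM}$, a low energy is the only cause of an
excess distortion of order $\sqrt M$.

\begin{proposition}\label{upper}
Assume \eqref{RS}, and fix $t\ge0$, $\epsilon>0$ and $A>0$. If $K$ is large enough,
then for all large $M$ and all $y$,
\[
\Prob\{d_X(y)>r(t+\epsilon),\ L^y\ge-t\sqrt M\}\le e^{-AM}.
\]
\end{proposition}

An event of larger probability would lie within distance $O(\sqrt M)$ of a typical
matrix. We carry the Gibbs measure of the typical matrix across this distance, as
in Talagrand's treatment of lower tails at high temperature \cite{Talagrand}.
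Because $f$ jumps, doing so in one step would lose a term of order $\sqrt M$. We
therefore hold back a small part of the randomness and proceed in two steps.

\subsection{The smoothed system and two replicas}

Fix $y$, write $L=L^y$, and let $\eta=\epsilon/5$ and $r=\lceil r(t+4\eta)\rceil$.
Then $\Theta_r\ge e^{(t+3\eta)\sqrt M}$. We use three widths,
\[
w=N^{-0.46},\qquad w_1=N^{-0.43},\qquad w_2=N^{-0.57}.
\]
Write $X=\rho Z+wG$, where $\rho=\sqrt{1-w^2}$ and $Z,G$ are independent standard
Gaussian matrices. In this section $u=Zs/\sqrt N$, $U=\rho u$, and
$\tilde f(x)=\E f(\rho x+wg)$ for a standard Gaussian $g$.

A \emph{state} is a pair $\sigma=(s,e)$ in which $e$ has exactly $r$ negative
entries. Given $Z$, the probability that $\tilde y^\mu(s)=y^\mu e^\mu$ for all $\mu$
is
\[
h_\sigma=\prod_\mu\frac{1+y^\mu e^\mu\tilde f(u^\mu)}2 .
\]
Let $W=\Theta_r^{-1}\sum_\sigma h_\sigma$ and $\nu(\sigma)=h_\sigma/(\Theta_rW)$,
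and let $\an{\cdot}$ be the average over independent samples from $\nu$. Note that
$W$ is the density of the planted law of \S3.3, averaged over $s$. With
$\kappa_j=\avg_e e^1\cdots e^j$,
\[
W=\avg_s\sum_{S\subset\{1,\dots,M\}}\kappa_{\#S}\prod_{\mu\in S}y^\mu\tilde f(u^\mu).
\]

The numbers $\kappa_j$ are nearly mixtures of powers. Put
$a_\pm(x)=1-r/M\pm(r/M)e^{ix}$, and let $p_0\ge cM^{-1/2}$ be the probability that
a binomial variable with parameters $M,r/M$ equals $r$. Fourier inversion gives
\[
\kappa_j=\frac1{2\pi p_0}\int_{-\pi}^\pi a_+^{M-j}a_-^je^{-irx}\,dx,
\qquad |a_+|\le e^{-cx^2},\quad|a_-|\le1 .
\]
Separate a small neighborhood of $x=0$, and set $\vartheta=a_-/a_+$ there. For every
$\delta>0$ we obtain a complex measure $\omega$ of bounded total variation on
$\{|\vartheta-\theta|\le\delta\}$ such that
\begin{equation}\label{kappa}
\Big|\kappa_j-\int\vartheta^j\omega(d\vartheta)\Big|\le C\sqrt Me^{-c(M-j)}.
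\end{equation}
We fix this $\delta$ so that $(\theta+\delta)^2\gamma^2<R$.

Let $\E_q$ average over the overlap $q=s\cdot s'/N$ of two independent uniform
vectors. If $W_n$ is the component of $W$ of Hermite degree $n$, then
\begin{equation}\label{Phi}
\sum_nz^n\,\E W_n^2=\E_q\Phi(z\rho^2q),\qquad
\Phi(q)=\sum_j\binom Mj\kappa_j^2F(q)^j .
\end{equation}
The series $\Phi$ is even and has nonnegative coefficients.

\begin{lemma}\label{two}
We have $\Phi(x/\sqrt N)\to e^{\lambda x^2/2}$, together with its derivatives.
There are $\lambda'<1<z_0$ and an arbitrarily small $q_0>0$ such that
$\Phi(z_0q)\le Ce^{\lambda'Nq^2/2}$ for $|q|\le q_0$, and
\[
\E_q[\Phi;\,|q|>q_0]\le e^{-c\sqrt N},\qquad
\E_q[\Phi;\,q_0<|q|<1-N^{-3/4}]\le e^{-cN^{5/8}}.
\]
\end{lemma}

\begin{proof}
By \eqref{kappa}, $\Phi\le C(1+(\theta+\delta)^2F)^M+CM(e^{-2c}+F)^M$. This gives the
bound for small $q$. The limit follows from that bound and from
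$\kappa_j\to\theta^j$.

Next, $\Phi(q)$ is the probability that two codewords of overlap $q$ are both at
distance $r$ from $y$, divided by $(2^{-M}\binom Mr)^2$. Chernoff's bound gives
$\Phi(q)\le\exp[M\Psi(\theta,F(q))+o(M)]$ uniformly. The overlap $q$ has probability
at most $e^{-NI(q)}$. By \eqref{RS}, every compact subset of $0<|q|<1$ contributes at
most $e^{-cN}$.

Finally, let $s'$ be at Hamming distance $j$ from $s$ or $-s$, with $j/N$ small. As
$f$ is balanced, $\tilde y(s')$ arises from $\tilde y(s)$ by independent flips of
probability $p=(1-F(q))/2$. As $f$ jumps, $p\ge c\sqrt{j/N}$. By Chernoff's bound,
the distance stays at $r$ with probability at most
$\exp[-p(\sqrt{M-r}-\sqrt r)^2]\le e^{-c\sqrt{jN}}$. These pairs therefore contribute
at most
\[
2\Theta_r^{-1}\binom Nje^{-c\sqrt{jN}}\le2\Theta_r^{-1}e^{-c\sqrt{jN}/2}.
\]
Sum over $j\ge0$ and over $j\ge N^{1/4}/2$, respectively.
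\end{proof}

We shall use with this lemma the bound $\E_qe^{xNq^2/2}\le(1-x)^{-1/2}$ for
$0\le x<1$.

\subsection{Properties of a typical matrix}

Let $\dist(U)$ be the distance from $U$ to the nearest jump of $f$, and define
\[
V_s=\{\mu:\dist(U^\mu)\le w_1\},\qquad \psi(U)=\max(\dist(U),w_1)^{-2}.
\]
A state is \emph{regular} if $\#V_s\le Cw_1M$, $\ln h_\sigma\ge-CwM$, and
$f(U^\mu)=y^\mu e^\mu$ for every $\mu\notin V_s$. Here $C$ is a large constant.

\begin{lemma}\label{typical}
For every $\delta'>0$ and all large $K$, the following hold together with
probability at least $1/2$ when $M$ is large.
\begin{enumerate}
\item[(a)] $Z\in\Omega$, $|L(Z)|\le\ln N$, $W\ge c$, and
$|\nabla\ln W-\nabla L(Z)|\le\delta'$.
\item[(b)] Irregular states have $\nu$-mass at most $e^{-N^{0.05}}$, and
\begin{gather*}
\an{e^{cNq^2};\,|q|\le q_0}\le N,\qquad
\nu^{\otimes2}\{q_0<|q|<1-N^{-3/4}\}\le e^{-cN^{5/8}},\\
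\nu^{\otimes2}\{|q|\le q_0,\ \#(V_s\cap V_{s'})>N^{0.15}\}\le e^{-N^{0.15}/2}.
\end{gather*}
\item[(c)] $\|\an{\psi(U^\mu)ss^{\rm T}}\|\le N^{0.435}$ for every $\mu$.
\end{enumerate}
\end{lemma}

We show that (a) has probability at least $3/4$, and that (b) and (c) fail on
$\{W\ge c\}$ with probability $o(1)$.

\begin{proof}[Proof of (a)]
We have $\E|\nabla W|^2=\sum n\E W_n^2$. Apply \eqref{Phi} and Lemma \ref{two},
using $n\le Cz_0^n$ for $|q|\le q_0$ and $n\rho^{2n}\le w^{-2}$ for $|q|>q_0$. This
gives
\[
\E W^2\to(1-\lambda)^{-1/2},\qquad \E|\nabla W|^2\to\lambda(1-\lambda)^{-3/2}.
\]
Let $\varphi$ be smooth with compact support. Integration by parts gives
\[
\E[\varphi(L)\nabla W\cdot\nabla L]
=\E\Big[W\Big(\varphi(L)\sum_k2kL_k-\varphi'(L)|\nabla L|^2\Big)\Big].
\]
The right side and $\E[W\varphi(L)]$ are planted expectations. Their limits follow
from Lemmas \ref{carre} and \ref{plant}; the $L^2$ bound on $W$ supplies uniform
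integrability. Let $\ell$ be a centered Gaussian of variance $v$, and put
$\mathcal W=e^{\ell-v/2}$. The two limits are $v'\E[\mathcal W\varphi(\ell)]$ and
$\E[\mathcal W\varphi(\ell)]$. Consequently
\begin{align*}
\E(W-\varphi(L))^2&\to(1-\lambda)^{-1/2}-e^v+\E(\mathcal W-\varphi(\ell))^2,\\
\E|\nabla W-\varphi(L)\nabla L|^2&\to\lambda(1-\lambda)^{-3/2}-v'e^v
+v'\,\E(\mathcal W-\varphi(\ell))^2 .
\end{align*}
Both limits are arbitrarily small if $K$ is large and $\varphi$ is a truncation of
$e^{\ell-v/2}$ to a large interval. With probability at least $0.9$ we have
$\varphi(L)\ge c$ and $|\nabla L|\le C$, with constants independent of $K$ and of the
truncation. Markov's inequality proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
The mean of $W\nu\{\text{irregular}\}$ is the probability that the planted state is
irregular. Under the planted law the rows are independent given $\sigma$. A row lies
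in $V_s$ with probability $O(w_1)$. It lies outside $V_s$ and has the wrong sign with
probability $O(e^{-w_1^2/2w^2})$. Its factor $h$ in $h_\sigma$ satisfies
$\E_{\rm planted}h^{-1/2}=2\E h^{1/2}\le1+Cw$. Chernoff's and Markov's inequalities
give the first claim.

The next two claims follow from Lemma \ref{two} and Markov's inequality. For the
last, the uniform law of $e$ is at most $C\sqrt M$ times the product law with the
same mean. Therefore
\[
\E\big[W^2\big\langle \exp\#(V_s\cap V_{s'});\,|q|\le q_0\big\rangle\big]
\le CM\,\E_q\big[(1+(\theta+\delta)^2F(q)+Cw_1^2)^M;\,|q|\le q_0\big]
\le e^{CN^{0.14}},
\]
and Markov's inequality applies again.
\end{proof}

\subsection{The susceptibility matrix: many replicas}

Two replicas control a matrix such as $\an{ss^{\rm T}}$ only in Frobenius norm, which
is not enough for (c). (For the Sherrington--Kirkpatrick model an operator-norm bound
was obtained by a different method in \cite{EG}.) We use high traces, in which the
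mirror symmetry forces cancellations.

\begin{proof}[Proof of (c)]
Fix $\mu$. Bounding $1+y^\mu e^\mu\tilde f$ by $2$ gives
$w_1W\an{\psi(U^\mu)ss^{\rm T}}\preceq2H$, where
\[
H=\avg_s a_s\,ss^{\rm T},\qquad
a_s=w_1\psi(U^\mu)\sum_{S\not\ni\mu}\kappa_{\#S}\prod_{\mu'\in S}y^{\mu'}\tilde f(u^{\mu'}).
\]
Let a prime denote projection onto Hermite degrees at most $n_0=\lceil\ln^2N\rceil$.
The series $\E a_sa_{s'}$ in $q$ is dominated coefficientwise by $\Phi(q)$ times an
even series whose nonnegative coefficients sum to at most $w_1^{-2}\le N$. Hence
\[
\E|H-H'|^2\le N^3\Big(z_0^{-n_0}\E_q[\Phi(z_0q);|q|\le q_0]+\E_q[\Phi;|q|>q_0]\Big).
\]
By Lemma \ref{two}, this is smaller than every power of $N$. It suffices to prove,
for each fixed even $p\ge4$, that
\begin{equation}\label{trace}
\E\Tr H'^p=N^p\avg_{s^1,\dots,s^p}\Big[q_{12}q_{23}\cdots q_{p1}\,
\E\prod_{i=1}^pa'_{s^i}\Big]\le CN(n_0+1)^p .
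\end{equation}
Indeed, for large $p$ this gives $\|H\|\le N^{0.004}$ except with probability
$N^{-2}$, and we may sum over $\mu$.

\emph{Reduction to a Laplace sum.}
For each nonempty $T\subset\{1,\dots,p\}$, put
$q_T=N^{-1}\sum_j\prod_{i\in T}s^i_j$. Only sets with $\#S\le n_0$ contribute to
$a'_s$, so hypercontractivity bounds the expectation in \eqref{trace} by $N^{Cn_0}$.
At a cost $e^{-cN}$, we may thus insert a smooth cutoff $\chi(q)$ that is even in each
$q_T$, equals one near zero, and has small support. At the same cost, \eqref{kappa}
lets us replace $a_{s^i}$ by the $\omega(d\vartheta_i)$-integral of
\begin{equation}\label{prodform}
w_1\psi(U^\mu)\prod_{\mu'\ne\mu}\big(1+\vartheta_iy^{\mu'}\tilde f(u^{\mu'})\big).
\end{equation}

Consider $\E\prod_i\varphi_i(u_i)$ for Gaussians with unit variances and covariances
$Q_{ij}$. The formula for the Gaussian density shows that this is holomorphic in a
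fixed neighborhood of $Q=0$, and bounded there by
$C\prod_i\int|\varphi_i|e^{-u^2/4}du$. The coefficient of $\prod Q_{ij}^{m_{ij}}$ is
\[
\prod_i\E[\varphi_i\,{\rm He}_{n_i}]\Big/\prod_{i<j}m_{ij}!,\qquad n_i=\sum_jm_{ij},
\]
where ${\rm He}_n$ is the Hermite polynomial. Thus the substitution
$Q_{ij}=z_iz_jq_{ij}$ marks the Hermite degree of factor $i$ by the power of $z_i$.

The expectation of the product of the $p$ expressions \eqref{prodform} is
$\Xi=\Xi_0\Xi_+^{M_+}\Xi_-^{M_-}$, where $M_\pm$ counts the rows $\mu'\ne\mu$ with
$y^{\mu'}=\pm1$. The factor $\Xi_0$ is bounded because $\int w_1\psi\le C$, and
\[
\ln\Xi_\pm(Q)=\frac{\rho^4\gamma^2}2\sum_{i<j}\vartheta_i\vartheta_jQ_{ij}^2+O(|Q|^3).
\]
The projections are obtained by averaging over $|z_i|=1$ against
$\prod_i\sum_{n\le n_0}z_i^{-n}$, which is bounded by $(n_0+1)^p$. It remains to show,
uniformly in $z$ and $\vartheta$, that
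\begin{equation}\label{Laplace}
\Big|\avg\ \chi(q)\,q_{12}\cdots q_{p1}\,\Xi\big((z_iz_jq_{ij})\big)\Big|\le CN^{1-p}.
\end{equation}

The $n=2^p-1$ variables $q_T$ determine the numbers of coordinates of each type in
$\{\pm1\}^p$, so their law is multinomial. Write its factorials as Gamma functions.
The average in \eqref{Laplace} becomes a constant of order $N^{-n/2}$ times the sum of
\[
\chi(q)\,q_{12}\cdots q_{p1}\,\Xi_0\,e^{N\mathcal S(q)}
\]
over a translate of $N^{-1}$ times a fixed lattice. Here $\mathcal S(0)=0$, and the
derivatives of $\mathcal S$ of each order are bounded uniformly in $N$.

Since $\tilde f$ and $\psi$ are even, $\mathcal S$ and $\Xi_0$ are invariant under
each reversal $s^i\to-s^i$. This reversal changes the sign of the $q_T$ with $i\in T$.
Hence $\mathcal S$ has zero gradient and a diagonal Hessian at the origin. The real
parts of the diagonal entries are at most $-1+(\theta+\delta)^2\gamma^2/R+o(1)<0$. We
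may thus assume ${\rm Re}\,\mathcal S\le-c|q|^2$ on the support of $\chi$. Derivatives
of order $k$ of the summand are then $O(N^{k/2})$. By Poisson summation, the sum equals
a constant of order $N^n$ times the integral, up to an error smaller than every power
of $N$.

\emph{Power counting.}
Laplace's method expands the result to any order, with a uniform remainder. By Wick's
rule its terms are indexed by graphs. A root vertex represents
$q_{12}\cdots q_{p1}$ times a Taylor monomial of $\Xi_0$. Every other vertex represents
a monomial of $\mathcal S$ of degree at least three, and carries a factor $N$. Every
edge pairs two equal variables $q_T$, and carries a factor $O(N^{-1})$. Components
without the root are $O(1)$. The root component is $O(N^{-\ell})$, where $\ell$ is its
number of independent cycles.

Label each edge by $T$, regarded as a vector in $\mathbb F_2^p$. By the invariance,
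the labels at every vertex sum to zero. So each of the $p$ coordinates of the labeling
belongs to the cycle space of the root component over $\mathbb F_2$. It follows that
the labels span a space of dimension at most $\ell$. They include
$\{1,2\},\{2,3\},\dots,\{p,1\}$, which span dimension $p-1$. Therefore $\ell\ge p-1$,
which proves \eqref{Laplace}.
\end{proof}

\subsection{Transport of the codewords}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $\mathcal B$ be the event in the proposition, and suppose that
$\Prob(\mathcal B)>e^{-AM}$. The matrices $Z'$ whose section
$\{G:\rho Z'+wG\in\mathcal B\}$ has probability at least $e^{-AM}/2$ form a set of
probability at least $e^{-AM}/2$. Hence one of them is $Z'=Z+\Delta$, where $Z$
satisfies Lemma \ref{typical} and $|\Delta|\le C_1\sqrt M$. The constant $C_1$ depends
only on $A$, so we may take $\delta'=\eta/2C_1$ in that lemma.

The section contains a matrix $G\in\Omega$ with $|\nabla L(Z)\cdot G|\le C\sqrt M$. For
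the corresponding $X\in\mathcal B$, equation \eqref{Taylor} gives
$L(X)=\nabla L(Z)\cdot\Delta+O(w^2N)$. Since $L(X)\ge-t\sqrt M$,
\begin{equation}\label{drift}
\nabla\ln W\cdot\Delta\ge-(t+\eta/2+o(1))\sqrt M .
\end{equation}
From now on $Z$ and $\Delta$ are fixed, and $G$ is random.

\emph{First displacement.}
Let $a=\rho\Delta s/\sqrt N$. For a regular state and $\mu\in V_s$, let $j^\mu$ be the
jump nearest to $U^\mu$. Let $\iota^\mu=\pm1$ indicate the side of $j^\mu$ on which
$f=y^\mu e^\mu$. With $\mathsf N$ the standard normal distribution function, put
\[
h'_\sigma=\prod_{\mu\in V_s}\mathsf N\Big(\frac{\iota^\mu(U^\mu+a^\mu-j^\mu)-w_2}w\Big),
\qquad Q_s=\sum_\mu\psi(U^\mu)(a^\mu)^2 .
\]
By (c), $\an{Q_s}\le CN^{0.435}$.

For a regular state, the factors of $h_\sigma$ equal
$\mathsf N(\iota^\mu(U^\mu-j^\mu)/w)$ on $V_s$ and one elsewhere. The errors in their
logarithms and logarithmic derivatives are $O(e^{-N^{0.05}})$. We have
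$(\ln\mathsf N)''\ge-1$ and $(\ln\mathsf N)'(x)\le C(1+|x|)$. The margin $w_2$
therefore costs at most $C\,\#V_s\,w_1w_2/w^2\le CN^{0.49}$, and
\[
\ln(h'_\sigma/h_\sigma)\ge\nabla\ln h_\sigma\cdot\Delta-N^{0.06}Q_s-CN^{0.49}.
\]
Now $\an{\nabla\ln h_\sigma}=\nabla\ln W$. Irregular states contribute $o(N^{-1})$ to
this average, because $|\nabla\ln h_\sigma|\le N^C$ on $\Omega$. By \eqref{drift},
\[
\an{\ln(h'_\sigma/h_\sigma);\ \sigma\text{ regular}}\ge-(t+\eta)\sqrt M .
\]
On regular states $\ln(h'_\sigma/h_\sigma)\le CwM$. Hence the regular states with
$\ln(h'_\sigma/h_\sigma)\ge-(t+2\eta)\sqrt M$ have mass at least
$c\sqrt M/(wM)\ge cN^{-0.04}$. Remove those with $Q_s>N^{0.49}$, whose mass is at most
$CN^{-0.055}$. The remaining set $\mathcal A$ has $\nu(\mathcal A)\ge1/N$.

\emph{The remaining noise.}
Let $g=Gs/\sqrt N$. For $\sigma\in\mathcal A$, let $\mathcal E_\sigma$ be the event
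\[
\iota^\mu(U^\mu+a^\mu+wg^\mu-j^\mu)\ge w_2\quad(\mu\in V_s),\qquad
w|g^\mu|\le w_1/3\quad(\mu\notin V_s).
\]
Its probability $p_\sigma$ is at least $h'_\sigma/2$. Consequently
\[
p_\sigma\ge e^{-CwM},\qquad \nu(\sigma)/p_\sigma\le Ce^{-\eta\sqrt M}.
\]
Put $T=\sum_{\sigma\in\mathcal A}\nu(\sigma)1_{\mathcal E_\sigma}/p_\sigma$, so that
$\E T\ge1/N$. By \eqref{hyper}, a pair of states contributes at most
$\nu(\sigma)\nu(\sigma')e^{C|q|wM}$ to $\E T^2$. Call the pair \emph{separated} if
$|q|\le N^{-0.45}$ and $\#(V_s\cap V_{s'})\le N^{0.15}$. We bound the contributions
using (b).
\begin{itemize}
\item For $|q|\le q_0$, use $C|q|wM\le cNq^2/2+C'N^{0.08}$. These pairs give at most
$e^{CN^{0.08}}$, and those among them with $|q|>N^{-0.45}$ give at most $e^{-cN^{0.1}}$.
\item Pairs with $|q|\le N^{-0.45}$ that are not separated give at most
$e^{CN^{0.09}-N^{0.15}/2}$.
\item Pairs with $q_0<|q|<1-N^{-3/4}$ give at most $e^{CN^{0.54}-cN^{5/8}}$.
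\item For $|q|\ge1-N^{-3/4}$ we argue directly. Given $s$, there are at most
$N^{CN^{1/4}}$ choices of $s'$. For each of them the events $\mathcal E_{(s',e')}$ are
disjoint. These pairs give at most $N^{CN^{1/4}}e^{-\eta\sqrt M}$.
\end{itemize}
By the Paley--Zygmund inequality, $T\ge1/2N$ with probability at least
$e^{-CN^{0.08}}$. The non-separated pairs contribute more than $N^{-10}$ to $T^2$ with
probability at most $e^{-cN^{0.1}}$. When the first event occurs and the second does not,
sample $N$ states independently with weights
$\nu(\sigma)1_{\mathcal E_\sigma}/(p_\sigma T)$. With positive probability they are
pairwise separated.

Thus, for a set of $G\in\Omega$ of probability at least $e^{-M}$, there are pairwise
separated states $\sigma_1,\dots,\sigma_N\in\mathcal A$ whose events all occur.

\emph{Second displacement.}
This set is within distance $C\sqrt M$ of the section of $\mathcal B$. So for one such
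$G$ there is $\Delta'$ with $|\Delta'|\le C\sqrt M$ and
\[
X=\rho(Z+\Delta)+w(G+\Delta')\in\mathcal B .
\]
A small perturbation cannot damage many nearly orthogonal states at once, a principle
used for spin glasses in \cite{Subag,HS}. Put $b_i=w\Delta's_i/\sqrt N$. The Gram
matrix of the vectors $s_i/\sqrt N$ has norm at most $1+N^{0.55}$, so
\[
\avg_i|b_i|^2\le Cw^2N^{0.55}=CN^{-0.37}.
\]
Let $\varsigma_i$ be the vector of signs of $b_i$ on $V_{s_i}$, and zero elsewhere. By
separation,
\[
\avg_i\sum_{\mu\in V_{s_i}}|b_i^\mu|
=w\Delta'\cdot\avg_i\frac{\varsigma_is_i^{\rm T}}{\sqrt N}
\le Cw\sqrt N\,\big(w_1+N^{0.15-0.45}\big)^{1/2}\le CN^{-0.11}.
\]
Hence one of the states satisfies
$|b|^2/w_1^2+\sum_{\mu\in V_s}|b^\mu|/w_2\le CN^{0.49}$.

For this state $Xs/\sqrt N=U+a+wg+b$. The equality $\tilde y^\mu(s)=y^\mu e^\mu$ can fail
for $\mu\notin V_s$ only if $|a^\mu|\ge\dist(U^\mu)/3$ or $|b^\mu|\ge w_1/3$. It can fail
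for $\mu\in V_s$ only if $|b^\mu|\ge w_2$, or if another jump is crossed, which then
requires $|a^\mu|+w|g^\mu|\ge c$. The number of such rows is at most
\[
C\Big(Q_s+\frac{|b|^2}{w_1^2}+\sum_{\mu\in V_s}\frac{|b^\mu|}{w_2}+w^2|g|^2\Big)\le CN^{0.49}.
\]
Therefore $d_X(y)\le r+CN^{0.49}<r(t+\epsilon)$. This contradicts $X\in\mathcal B$.
\end{proof}

\subsection{Assessment of the worst case and of the error exponent}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a small $\epsilon$ and take $K$ large. Apply Proposition \ref{upper} with
$t=E_0+\epsilon$ and $A=1$, and sum over the $2^M$ messages. With Lemma \ref{ground},
this gives $d_{\max}\le r(E_0+2\epsilon)$ with probability at least $1-\epsilon-o(1)$.
Apply Proposition \ref{lower} with $t=E_0-2\epsilon$ to the set of all messages. With
Lemma \ref{ground}, this gives $d_{\max}>r(E_0-3\epsilon)$ with probability at least
$1-\epsilon-o(1)$.
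\end{proof}

\begin{proof}[Proof of Theorem \ref{exponent}]
Fix $0<\epsilon<t$ and a large $A$. For large $K$, the two propositions, with
$\mathcal Y=\{y\}$, give
\[
\tfrac12\Prob\{L^y\le-(t+2\epsilon)\sqrt M\}-e^{-AM}\le\Prob\{d_X(y)>r(t)\}
\le\Prob\{L^y\le-(t-\epsilon)\sqrt M\}+e^{-AM}.
\]
Apply Lemma \ref{tail}. Then let $K\to\infty$, so that $2v\to-\ln(1-\lambda)$, and let
$\epsilon\to0$.
\end{proof}

\subsection{Discussion}

Two consequences deserve mention. First, let $P_{\rm F}$ be the probability that a given
code exceeds the distortion $r(t)$. Theorem \ref{exponent} is uniform in $y$, so the
ensemble average of $P_{\rm F}$ has exponent $t^2/|\ln(1-\lambda)|$ for every source,
with or without memory. For $t>E_0$, Theorem \ref{main} shows that a typical code has
$P_{\rm F}=0$. The average is then due entirely to atypical codes. This is a difference
of the kind contemplated in \cite{HK}. It belongs to the scale $\sqrt M$: at any fixed
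distortion per bit above $D$, letting $t\to\infty$ shows that the exponent of the average
is infinite as well.

Second, within condition \eqref{RS} the loss depends on $f$ only through $\gamma$. If
$\gamma=0$ and \eqref{RS} holds, the proof of Proposition \ref{upper} applies with $L=0$,
and $d_{\max}=MD+o(\sqrt M)$. Mirror symmetry removes the first Hermite coefficient of
$f$. To remove the $\sqrt M$ term, the second must vanish too.

\section{Application to the Non-monotonic Perceptron}

We now prove Theorem \ref{window}. For this $f$, the inequality $\lambda<1$ is the
de Almeida--Thouless stability condition of \cite[eq.~(24)]{HKN} for an unbiased source.

Put $\zeta=(1-F)/(1+F)$. The minimizer in the definition of $\Psi$ satisfies
$\theta=\sinh2b/(\zeta+\cosh2b)$. Differentiating twice gives
\[
\frac{\partial^2\Psi}{\partial\theta^2}
=\frac1{1-\theta^2}\Big(1-\frac\zeta{\sqrt{1-(1-\zeta^2)\theta^2}}\Big),
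\]
and $\Psi$ and $\partial_\theta\Psi$ vanish at $\theta=0$. Use $(1-x)^{-1/2}\ge1+x/2$ and
$I''=1/(1-\theta^2)$, and integrate twice. This yields
\[
\frac{\Psi(\theta,F)}{I(\theta)}\le1-\zeta-\frac12\zeta(1-\zeta^2)
\Big(1-\frac{\theta^2}{2I(\theta)}\Big).
\]
The ratio $\theta^2/2I(\theta)$ decreases with $R$, and is below $0.88$ at $R=1/2$, where
$\theta\simeq0.77994$. For $R\ge1/2$ we thus have $\lambda\le1.76\,\gamma^2\ln2<0.9$. The
second part of \eqref{RS} follows from
\begin{equation}\label{goal}
\zeta\,[1+0.06(1-\zeta^2)]>H_2\Big(\frac{1-q}2\Big)\qquad(0<q<1).
\end{equation}

For even $j\ge2$, the coefficient of $q^j$ in $F$ is
$(8/\pi)e^{-u_0^2}{\rm He}_{j-1}(u_0)^2/j!$. To five decimals, the first seven are
\[
0.36752,\quad0.19838,\quad0.11596,\quad0.06892,\quad0.04041,\quad0.02282,\quad0.01206 .
\]
All the coefficients are nonnegative and their sum is one. It follows that $F(0.8)<0.37$.

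\emph{The range $q\le0.8$.}
Put $x=q^2\le0.64$ and $\mathcal I=I(q)/\ln2$. Multiplied by $1+F$, inequality
\eqref{goal} reads
\[
\mathcal I-F(2-\mathcal I)+0.24\,\frac{F(1-F)}{(1+F)^2}>0 .
\]
Positivity of the coefficients and $F(0.8)<0.37$ give
\[
F\le0.3676x+0.1984x^2+0.205x^3,\qquad
\mathcal I\ge0.7213x+0.1202x^2+0.048x^3+0.0257x^4 .
\]
Therefore
\[
\mathcal I-F(2-\mathcal I)\ge-x(0.014+0.012x+0.175x^2-0.215x^3)\ge-0.04x .
\]
The function $F(1-F)/(1+F)^2$ is concave, and $0.3675x\le F\le0.37$. At both endpoints it
is at least $0.18x$. Since $0.24\times0.18>0.04$, inequality \eqref{goal} holds.

\emph{The range $q\ge0.8$.}
Put $q=\cos\alpha$. Gaussian differentiation gives
\[
\frac{d(1-F)}{d\alpha}=\frac4\pi\Big(e^{-u_0^2/(1+q)}-e^{-u_0^2/(1-q)}\Big),
\]
which decreases in $\alpha$. By concavity,
$1-F\ge0.63\,\alpha/\arccos0.8\ge0.979\alpha$. Hence $\zeta\ge\zeta_0$, where
$\zeta_0=0.979\alpha/(2-0.979\alpha)\le0.46$. The left side of \eqref{goal} increases in
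$\zeta$, so it is at least $1.025\alpha/(2-0.979\alpha)$.

As a function of $\alpha$, the right side has second derivative
$(q\operatorname{artanh}q-1)/\ln2$. It is thus convex for $q\ge0.9$, and its slope never
exceeds $0.9562$. It equals $0.14144$ at $\alpha=0.28379$ ($q=0.96$), and $0.28640$ at
$\alpha=0.45103$ ($q=0.9$). On the three intervals determined by these points, it is
bounded by the respective lines
\[
l(\alpha)=0.5\alpha,\qquad0.8668\alpha-0.1045,\qquad0.9562\alpha-0.1448 .
\]
Each line satisfies $l(\alpha)(2-0.979\alpha)<1.025\alpha$. This is immediate for the
first. For the other two, the difference is a quadratic with negative leading coefficient
and with discriminant below $-0.05$ and $-0.02$, respectively. This proves \eqref{goal}
and Theorem \ref{window}.\qed

\medskip
For example, at $R=1/2$ we have $\lambda\simeq0.894$ and $\beta_c\simeq2.090$. By
\eqref{E0}, with probability tending to one the worst message exceeds the Shannon limit by
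between $0.25\sqrt M$ and $0.60\sqrt M$ errors.

\section{Summary}

We have determined the worst-case distortion of mirror-symmetric perceptron codes to second
order. The cycles of the connection matrix define an energy on the messages, and its ground
state fixes the excess over the Shannon limit as $E_0(\lambda)\sqrt M/\beta_c$. The tail of
the same energy gives the exact exponent of the ensemble-averaged failure probability on
this scale.

The results require condition \eqref{RS}, which we have verified for the standard
perceptron when $1/2\le R<1$. The bound $1/2$ was chosen to keep the verification short.
The condition fails at very low rates, where $\lambda>1$. That regime, the lossless
endpoint $R=1$, and unbalanced transfer functions are not treated here.

\end{document}
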